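# Random-Walk Structural Encodings Can Miss the Fractional Domination Number by a Linear Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Transformer that uses neither message passing nor pairwise encodings sees the structure of a graph only through its node encodings. Bao et al. (2025) proved that motif structural encoding (MoSE) is strictly more expressive than random-walk structural encoding (RWSE), and compared the two experimentally on predicting the fractional domination number. We show that, in the worst case, RWSE loses as much on this task as any encoding can, up to a constant factor. For every $n\ge 650$ we construct two connected $n$-node graphs with the same return probabilities at every node and every walk length. One has a dominating set of four nodes, and the other has fractional domination number at least $\lfloor n/410\rfloor$. On connected graphs with at most $2n$ edges, the largest possible ratio is $n/(\log\log n)^{\Theta(1)}$, with both bounds coming from Egyptian fractions. In contrast, MoSE with two patterns of at most four nodes and inverse-degree weights guarantees a ratio of $O(n^{5/6})$.

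## 1 Introduction

Self-attention has no built-in notion of adjacency, so Graph Transformers rely on precomputed encodings of graph structure. A standard choice is *random-walk structural encoding* (RWSE), which labels each node by the probabilities that a random walk returns to it after $1,2,\dots,\ell$ steps (Dwivedi et al., 2022; Rampášek et al., 2022). Bao et al. (2025) observed that these probabilities are homomorphism counts of cycles with node weights $1/d(v)$. Allowing other patterns and weights gives their *motif structural encoding* (MoSE), which is strictly more expressive.

**Motivation.** A separation in expressive power says that some graphs are confused, but does not say what the confusion costs. Bao et al. measure the cost on a task chosen for its global nature: predicting the *fractional domination number* $\gamma_f$ from node encodings alone. On their random graphs, a Transformer has mean absolute error $0.061$ with RWSE and $0.055$ with MoSE. This leaves room for the possibility that RWSE always approximates $\gamma_f$ reasonably well, at least when long walks are allowed. Return probabilities of all lengths do carry much global information. On a connected graph they determine every degree and the spectrum of the normalized Laplacian.

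**How Much Can RWSE Miss?** Since $1\le\gamma_f\le n$, two graphs on $n$ nodes differ in $\gamma_f$ by a factor of at most $n$. We show that agreement in RWSE for all walk lengths improves this trivial bound only by a constant factor. Our starting point is that two steps of a walk detect only the average of $1/d$ over the neighbors of a node.

**Example 1.1.** Consider a node whose neighbors have degrees $44,44,88\mu,88\mu$, and a node whose neighbors have degrees $66,66,66,44\mu$. They have the same two-step return probability. In our construction, the two neighbors of degree $88\mu$ are hubs shared by linearly many nodes of the first kind. The neighborhoods of the second kind come in linearly many disjoint copies. The first kind is therefore cheap to dominate, and the second is expensive. The rest of the graph is designed so that longer walks cannot tell them apart either. △

This construction has quadratically many edges. In a sparse graph there are too few nodes of large degree to imitate a hub in this way, so the reciprocal of the hub's degree has to cancel arithmetically.

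**Example 1.2.** We have $\frac12+\frac13+\frac17+\frac1{43}+\frac1{1806}=1$. Hence neighbors of degrees $2\Lambda,3\Lambda,7\Lambda,43\Lambda,1806\Lambda$ give the same two-step return probability as five neighbors of degree $5\Lambda$. The largest denominator in such an identity can be doubly exponential in the number of terms, and no larger. This is the source of the term $\log\log n$ below. △

**Contributions.** All results concern connected graphs and RWSE of unlimited walk length.

- For every $n\ge650$, we construct $n$-node graphs with the same RWSE, one with a dominating set of size four and one with $\gamma_f\ge\lfloor n/410\rfloor$ (Theorem 4.2). The ratio is optimal up to a constant factor.
- For every edge budget between $2n$ and $n2^{\sqrt{\log n}}$, we show that the worst ratio lies between $\Omega(n/(\log\log n)^7)$ and $O(n/\log\log n)$ (Theorem 4.6).
- We show that the weights $1/d(v)$ do not cause this failure. With the same weights, two small patterns guarantee a ratio of at most $4n^{5/6}$ (Proposition 4.7). The separation of Bao et al. thus becomes a polynomial one on their own task.

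## 2 Related Work

**Limitations of Random-Walk Encodings.** Benjamini et al. (2006) constructed different rooted trees with the same return probabilities at the root. Bao et al. (2025) bounded RWSE by the folklore 2-dimensional Weisfeiler–Leman test (2-WL), and showed that it is incomparable to 1-WL at the node level. Stoll et al. (2025) give a graph-level incomparability result. The closest result to ours is due to Bechler-Speicher et al. (2026), who show that RWSE of any length does not determine planarity. These results rule out exact computation. To our knowledge, no unbounded gap in $\gamma_f$ was known between graphs with the same RWSE for all lengths.

**Cospectral Constructions.** Our switch is in the tradition of Godsil and McKay (1982), whose switching is also used by Bechler-Speicher et al. Butler and Grout (2011) give replacements that preserve the normalized Laplacian spectrum, and Abiad et al. (2021) construct cospectral graphs whose zero forcing numbers are far apart. Exchanging neighborhoods while keeping a Gram matrix fixed is the idea behind trades in design theory and behind Gram mates (Kim and Kirkland, 2022). Our main work is to build graphs in which such an exchange detaches many nodes from all hubs while preserving the return probabilities of every individual node.

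**Fractional Domination.** The value $\gamma_f$ is determined by 1-WL (see Arvind et al., 2022), so our pairs are distinguished by message passing. Its approximation by algorithms of bounded radius is well studied (Kuhn and Wattenhofer, 2005; Kuhn et al., 2016), and our upper bounds use degree thresholds in the same spirit. Lower bounds for bounded radius do not apply to walks of unlimited length.

**Egyptian Fractions.** The identity in Example 1.2 belongs to a family studied by Sylvester (1880). The doubly exponential bound on denominators is also classical (see Curtiss, 1922). We include proofs of the versions we need.

## 3 Preliminaries

**Graphs and Domination.** Graphs are finite, simple and undirected, and have no isolated nodes. We write $\mathcal N(v)$ for the neighborhood of $v$, $d(v)$ for its degree, and
$$\eta(v)=\sum_{u\in\mathcal N(v)}\frac1{d(u)}.$$
On $n$ nodes we have $\sum_v\eta(v)=n$. Logarithms have base two, and $[k]=\{1,\dots,k\}$.

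A *fractional dominating function* assigns weights in $[0,1]$ to the nodes so that every closed neighborhood $\mathcal N(v)\cup\{v\}$ has weight at least one. The least total weight is $\gamma_f(G)$. Restricting the weights to $\{0,1\}$ gives the domination number $\gamma(G)\ge\gamma_f(G)$. If every closed neighborhood contains at most $c$ nodes of a set $S$, then summing the constraints over $S$ gives
$$|S|\le c\,\gamma_f(G).\tag{1}$$

**Structural Encodings.** Let $\rho_t(v)$ be the probability that the simple random walk started at $v$ is at $v$ after $t$ steps. We put $\mathrm{RWSE}(v,G)=(\rho_t(v))_{t\ge1}$. For a rooted pattern $F$ and node weights $\omega$, let
$$\omega\text{-Hom}_{\to v}(F,G)=\sum_f\prod_{u\in V(F)}\omega(f(u)),$$
where $f$ ranges over the homomorphisms from $F$ to $G$ that send the root to $v$. The label $\mathrm{MoSE}_{\mathcal G,\omega}(v,G)$ lists these counts for $F\in\mathcal G$. For either encoding, the *graph-level label* is the multiset of node labels.

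We write $\operatorname{gap}(n,e)$ for the largest value of $\gamma_f(H)/\gamma_f(G)$ over connected graphs $G,H$ with $n$ nodes, at most $e$ edges, and the same graph-level RWSE label. Without an edge bound we write $\operatorname{gap}(n)$.

**Blocks.** For a bipartite graph with sides $X$ and $Y$, let $D$ be the diagonal matrix of the degrees in $X$, and let
$$T=\sum_{y\in Y}\frac{\mathbf 1_{\mathcal N(y)}\mathbf 1_{\mathcal N(y)}^{\top}}{d(y)}.$$
The matrix $T$ is symmetric, and its row sums are the degrees in $X$. Two steps of the walk on $X$ have transition matrix $D^{-1}T$.

A *block of weight $w$ on $S\subseteq X$* is a set of $w|S|$ nodes of $Y$, each with neighborhood $S$. It contributes $w\mathbf 1_S\mathbf 1_S^\top$ to $T$. If $Y$ is partitioned into blocks, then for every $f\in\mathbb R^X$,
$$(Tf)(x)=\sum_{\text{blocks }(S,w)\text{ with }x\in S}w\,f(S),\qquad\text{where } f(S)=\sum_{x'\in S}f(x').\tag{2}$$

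## 4 Approximating Domination from Structural Encodings

This section states the results and explains the constructions. Complete proofs are in Appendix A.

### 4.1 A Switch That RWSE Cannot See

Both lower bounds use the following operation.

**Proposition 4.1.** *Let $G$ be bipartite with sides $X,Y$, and let $z_1,z_2\in X$ be distinct. For each $g$ in a finite set $\Gamma$, let $U_g,W_g$ be disjoint nonempty subsets of $X\setminus\{z_1,z_2\}$, and put $\Delta_g=\mathbf 1_{W_g}-\mathbf 1_{U_g}$. Suppose that for every $g$:*

- **(S1)** $|U_g|=|W_g|$ *and* $\sum_{x\in U_g}1/d(x)=\sum_{x\in W_g}1/d(x)$;
- **(S2)** $TD^{-1}\Delta_g$ *is a scalar multiple of* $\Delta_g$;
- **(S3)** *$G$ has blocks of weight one on $W_g$, $W_g\cup\{z_1,z_2\}$, $U_g\cup\{z_1\}$ and $U_g\cup\{z_2\}$, where all $4|\Gamma|$ blocks are disjoint subsets of $Y$.*

*Obtain $H$ by exchanging $U_g$ and $W_g$ in the neighborhoods of these four blocks, for every $g$. Then every node has the same RWSE label in $G$ and $H$. If the sets $U_g$ are pairwise disjoint, then $\gamma_f(H)\ge|\Gamma|$.*

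Suppose that all sets $W_g$ share a node $h$. In $G$, the three nodes $h,z_1,z_2$ then dominate all the blocks in (S3). In $H$, some nodes have neighborhood exactly $U_g$.

The difficulty is condition (S2). The vector $\Delta_g$ has small support, but the walk carries its mass at $h$ throughout the graph. This mass must cancel exactly outside $U_g\cup W_g$, and the nodes added to cancel it must be cheap to dominate.

**Theorem 4.2.** *For every $n\ge650$ there are connected bipartite graphs $G,H$ on the same $n$ nodes such that every node has the same RWSE label in both, and*
$$\gamma(G)\le4,\qquad\gamma_f(H)\ge\lfloor n/410\rfloor.$$
*In particular, $\operatorname{gap}(n)=\Theta(n)$.*

Since $\gamma_f\le\gamma$, the same pair gives a linear gap for the ordinary domination number. The theorem also bounds the accuracy of every predictor based on RWSE alone.

**Corollary 4.3.** *Consider any positive estimate of $\gamma_f$ that depends only on the graph-level RWSE label. On connected $n$-node graphs, its worst-case additive error is $\Omega(n)$ and its worst-case multiplicative error is $\Omega(\sqrt n)$.*

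The estimate $\sqrt n$, which ignores the edges, already has multiplicative error at most $\sqrt n$. The corollary covers the MLP and the Graph Transformer in the synthetic experiment of Bao et al. when they use RWSE, for every width, depth and walk length.

### 4.2 Sparse Graphs

The graphs in Theorem 4.2 have $\Theta(n^2)$ edges. On sparse graphs, RWSE gives a small but unbounded improvement over the trivial ratio.

**Proposition 4.4.** *Let $G,H$ be connected graphs with $n$ nodes, at most $\beta n$ edges where $\beta\ge1$, and the same graph-level RWSE label. For every integer $t\ge2$,*
$$\gamma_f(H)\le\frac{3n}{t}+\Big(1+(\beta t)^{t2^t}\Big)\gamma_f(G).$$

The reason is arithmetic. If a node and all its neighbors have small degree in $H$, then its value $\eta$ has a small denominator. A short sum of unit fractions with this value cannot contain a very small term. The corresponding node in $G$ therefore has no neighbor of very large degree.

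This argument uses only degrees and two-step returns. The next result shows that the remaining information in RWSE improves the ratio by at most a power of $\log\log n$.

**Proposition 4.5.** *For every sufficiently large $n$ there are connected bipartite graphs $G,H$ on the same $n$ nodes, with at most $2n$ edges each, such that every node has the same RWSE label in both, and*
$$\gamma(G)=O\big((\log\log n)^2\big),\qquad\gamma_f(H)=\Omega\big(n/(\log\log n)^5\big).$$

Here $\Gamma$ is a grid with $O(\log\log n)$ coordinates, and hubs correspond to subgrids. The set $W_g$ consists of hubs through the point $g$, with degrees arranged as in Example 1.2. All nodes of $U_g$ have small degree. Together, the two propositions give the following.

**Theorem 4.6.** *There are constants $c,C>0$ such that, for all sufficiently large $n$ and all $2\le\beta\le2^{\sqrt{\log n}}$,*
$$\frac{c\,n}{(\log\log n)^7}\le\operatorname{gap}(n,\beta n)\le\frac{C\,n}{\log\log n}.$$
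*Moreover, $\operatorname{gap}(n,\beta n)=o(n)$ whenever $1\le\beta=n^{o(1)}$.*

### 4.3 Comparing RWSE to MoSE

RWSE is MoSE with cycle patterns and the weight $\omega(v)=1/d(v)$. Theorem 4.2 shows that all cycles together leave a linear gap. A single node and a claw, with the same weight, do polynomially better. We have not optimized the exponent.

**Proposition 4.7.** *Let $\omega(v)=1/d(v)$ and $\mathcal G=\{K_1,K_{1,3}\}$, with $K_{1,3}$ rooted at a leaf. If two $n$-node graphs $G,H$ without isolated nodes have the same graph-level $\mathrm{MoSE}_{\mathcal G,\omega}$ label, then $\gamma_f(H)\le4n^{5/6}\gamma_f(G)$.*

In particular, for large $n$ this encoding distinguishes the pairs from Theorem 4.2 and Proposition 4.5.

## 5 Discussion and Future Work

We determined the worst-case ratio for approximating $\gamma_f$ from RWSE, up to a constant on connected graphs and up to a power of $\log\log n$ on sparse connected graphs. These worst-case bounds are consistent with the good performance of RWSE on small random graphs. They do not apply to models that also receive the edges.

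Two questions remain open. We do not know the correct power of $\log\log n$ in Theorem 4.6. We also do not know whether $n^{1+\varepsilon}$ edges allow a linear gap for every fixed $\varepsilon>0$. By Theorem 4.6, $n^{1+o(1)}$ edges do not.

## A Technical Details

### A.1 The Switch

**Proof of Proposition 4.1.** For $O\subseteq\{z_1,z_2\}$, put
$$E_g(O)=\mathbf 1_{W_g\cup O}\mathbf 1_{W_g\cup O}^\top-\mathbf 1_{U_g\cup O}\mathbf 1_{U_g\cup O}^\top=E_g(\emptyset)+\Delta_g\mathbf 1_O^\top+\mathbf 1_O\Delta_g^\top.$$
Since $|U_g|=|W_g|$, the switched blocks still have weight one. The switch therefore decreases $T$ by
$$\sum_g\big(E_g(\emptyset)+E_g(\{z_1,z_2\})-E_g(\{z_1\})-E_g(\{z_2\})\big)=0.$$
So $G$ and $H$ have the same matrix $T$, and hence the same $D$. Odd return probabilities vanish in both graphs. For $x\in X$, the value $\rho_{2t}(x)=(D^{-1}T)^t(x,x)$ is unchanged.

For $y\in Y$ with neighborhood $S$, conditioning on the first and last step gives
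$$\rho_{2t}(y)=\frac{\mathbf 1_S^\top\Phi_t\mathbf 1_S}{|S|},\qquad\Phi_t=D^{-1}(TD^{-1})^{t-1}.$$
This is unchanged if $y$ keeps its neighborhood. Otherwise its two neighborhoods are $W_g\cup O$ and $U_g\cup O$, which have the same size. The matrix $\Phi_t$ is symmetric, and (S2) gives $\Phi_t\Delta_g=a^{t-1}D^{-1}\Delta_g$ for a scalar $a$. The two numerators thus differ by
$$(\mathbf 1_{W_g}+\mathbf 1_{U_g}+2\cdot\mathbf 1_O)^\top\Phi_t\Delta_g=a^{t-1}\Big(\sum_{x\in W_g}\frac1{d(x)}-\sum_{x\in U_g}\frac1{d(x)}\Big)=0.$$

Finally, for each $g$ choose a switched node with neighborhood $U_g$ in $H$. If the sets $U_g$ are disjoint, these nodes have disjoint closed neighborhoods. Then (1) gives $\gamma_f(H)\ge|\Gamma|$. ∎

Two observations shorten the verification of (S2).

**Lemma A.1.** *Use the notation of Proposition 4.1.*

1. *Suppose that $|U_g|=|W_g|$, that $TD^{-1}\Delta_g$ agrees with $a\Delta_g$ outside $\{z_1,z_2\}$, and that its entries at $z_1$ and $z_2$ are equal. Then (S2) holds for $g$.*
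2. *Attaching new leaves to $z_1$ preserves (S1)–(S3).*

**Proof.** The column sums of $TD^{-1}$ are one, so the entries of $TD^{-1}\Delta_g$ sum to $|W_g|-|U_g|=0$. The entries of $a\Delta_g$ also sum to zero. Hence the two equal entries at $z_1,z_2$ vanish, which proves the first claim. A new leaf changes only the $(z_1,z_1)$ entries of $T$ and $D$. Since $\Delta_g(z_1)=0$, the second claim follows. ∎

### A.2 Theorem 4.2

**Proof of Theorem 4.2.** Let $m\ge2$, $\mu=4m-2$, $\delta=1/\mu$ and $\Gamma=[m]$. The side $X$ consists of:

- for each $g\in[m]$, a set $P_g$ of three nodes, a set $Q_g=\{q_{g,1},q_{g,2}\}$, and a node $x_g$;
- two nodes $h_1,h_2$, the set $Z=\{z_1,z_2\}$, and a set $C$ of $4m-6$ nodes.

Put $U_g=P_g\cup\{x_g\}$ and $W_g=Q_g\cup\{h_1,h_2\}$. The side $Y$ consists of the blocks in the following table. Rows 1–7 are repeated for each $g\in[m]$, and rows 8–12 occur once. The last two columns are explained below.

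| Row | Neighborhood $S$ | Nodes per block | Weight | $f(S)$ | $f(S)$ for $g\ne g_0$ |
|---|---|---|---|---|---|
| 1 | $W_g$ and $W_g\cup Z$ | $4$ and $6$ | $1$ | $6+3\delta$ | $3\delta$ |
| 2 | $U_g\cup\{z\}$, for each $z\in Z$ | $5$ | $1$ | $-6-3\delta$ | $0$ |
| 3 | $\{p,x_g\}\cup Z$, for each $p\in P_g$ | $8$ | $2$ | $-2-3\delta$ | $0$ |
| 4 | $\{p,h_1,h_2\}\cup Z$, for each $p\in P_g$ | $20$ | $4$ | $-2+3\delta$ | $3\delta$ |
| 5 | $Q_g\cup Z$ | $8$ | $2$ | $6$ | $0$ |
| 6 | $Q_g\cup C\cup Z$ | $4$ | $4\delta$ | $6$ | $0$ |
| 7 | $P_g\cup C\cup\{z\}$, for each $z\in Z$ | $1$ | $\delta$ | $-6$ | $0$ |
| 8 | $C\cup Z\cup\bigcup_g(P_g\cup\{q_{g,j}\})$, for $j=1,2$ | $4$ | $2\delta$ | $-3$ | |
| 9 | $X$ | $18$ | $\frac{18}{10m-2}$ | $0$ | |
| 10 | $\{h_1,h_2,x_1,\dots,x_m\}$ | $44\mu-52$ | $\frac{44\mu-52}{m+2}$ | $0$ | |
| 11 | $\{h_1,h_2\}$ | $30m-10$ | $15m-5$ | $3\delta$ | |
| 12 | $\{h_1,h_2\}\cup Z$ | $76m-44$ | $19m-11$ | $3\delta$ | |

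The neighborhoods in rows 6, 7 and 8 have sizes $\mu$, $\mu$ and $2\mu$, which gives their weights. Rows 1 and 2 provide (S3).

*Degrees.* For $p\in P_g$ and $q\in Q_g$, the table gives
$$\begin{aligned}
d(p)&=10+8+20+2+8+18=66,\\
d(q)&=10+8+4+4+18=44,\\
d(x_g)&=10+24+18+(44\mu-52)=44\mu,\\
d(h_j)&=10m+60m+18+(44\mu-52)+(30m-10)+(76m-44)=88\mu.
\end{aligned}$$
Both $U_g$ and $W_g$ have four nodes and reciprocal degree sum $\frac1{22}+\frac1{44\mu}$. This is (S1).

*The eigenvector condition.* Fix $g_0\in[m]$ and let $f=132D^{-1}\Delta_{g_0}$. Then $f$ equals $-2$ on $P_{g_0}$, $3$ on $Q_{g_0}$, $-3\delta$ at $x_{g_0}$, and $3\delta/2$ at each of $h_1,h_2$. It vanishes elsewhere. The fifth column of the table lists $f(S)$, taking $g=g_0$ in rows 1–7. The sixth column lists it for the other indices. By (2), the entries of $Tf$ are
$$\begin{aligned}
\text{on }P_{g_0}:\quad&2(-6-3\delta)+2(-2-3\delta)+4(-2+3\delta)-12\delta-12\delta=-24-24\delta,\\
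\text{on }Q_{g_0}:\quad&2(6+3\delta)+12+24\delta-6\delta=24+24\delta,\\
\text{at }x_{g_0}:\quad&2(-6-3\delta)+6(-2-3\delta)=-24-24\delta,\\
\text{at }h_1,h_2:\quad&2(6+3m\delta)+12(-2+3m\delta)+3\delta(34m-16)\\
&\qquad=-12+(36\mu+24)\delta=24+24\delta,\\
\text{on }P_g,\ g\ne g_0:\quad&12\delta-12\delta=0,\\
\text{on }Q_g,\ g\ne g_0:\quad&6\delta-6\delta=0,\\
\text{at }x_g,\ g\ne g_0:\quad&0,\\
\text{on }C:\quad&24\delta-12\delta-12\delta=0.
\end{aligned}$$
Thus $Tf=(24+24\delta)\Delta_{g_0}$ outside $Z$. The table is symmetric in $z_1,z_2$, so Lemma A.1 gives (S2).

*Size and domination.* We have $|X|=10m-2$ and $|Y|=400m-168$, for a total of $410m-170$ nodes. Given $n\ge650$, take $m=\lfloor(n+170)/410\rfloor\ge2$ and attach leaves to $z_1$ until there are $n$ nodes. Call this graph $G$. By Lemma A.1 and Proposition 4.1, the switched graph $H$ has the same RWSE labels, and $\gamma_f(H)\ge m\ge\lfloor n/410\rfloor$.

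A node $y$ from row 9 is adjacent to all of $X$, so both graphs are connected. In $G$, every node of $Y$ is adjacent to $h_1$, $z_1$ or $z_2$. Hence $\{y,h_1,z_1,z_2\}$ dominates $G$. ∎

**Proof of Corollary 4.3.** The estimate takes the same value on the two graphs of Theorem 4.2. One of its two additive errors is at least $(\gamma_f(H)-\gamma_f(G))/2$. One of its two multiplicative errors is at least $\sqrt{\gamma_f(H)/\gamma_f(G)}$. ∎

### A.3 Theorem 4.6

**Proof of Proposition 4.4.** In a connected graph, the Cesàro limit of $\rho_s(v)$ as $s\to\infty$ is the stationary probability $\pi(v)=d(v)/(2|E|)$. Also $\rho_2(v)=\eta(v)/d(v)$, so
$$\sum_v\pi(v)\rho_2(v)=\frac n{2|E|}.$$
The graph-level label therefore determines $|E|$. Identify the nodes of $G$ and $H$ by a bijection that preserves RWSE labels. Every node then has the same values $d$ and $\eta$ in both graphs.

Call a node *heavy* if its degree exceeds $\beta t$. There are at most $2n/t$ heavy nodes. Let $S$ be the set of nodes of degree at most $t$ that have no heavy neighbor in $H$. Give weight one to $S$ and to the heavy nodes, and weight $1/t$ to all other nodes. This is a fractional dominating function of $H$, so
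$$\gamma_f(H)\le3n/t+|S|.$$

Fix $v\in S$, and let $b\le(\beta t)^t$ be the product of the degrees of its neighbors in $H$. Then $b\,\eta(v)$ is an integer. Let $a_1\le\dots\le a_s$, where $s\le t$, be the degrees of its neighbors in $G$, and put $b_j=b\,a_1\cdots a_j$. For $0\le j<s$, the remainder
$$\eta(v)-\sum_{i\le j}\frac1{a_i}=\sum_{i>j}\frac1{a_i}$$
is a positive integer multiple of $1/b_j$ and is at most $t/a_{j+1}$. Hence $a_{j+1}\le tb_j$, and so $tb_{j+1}\le(tb_j)^2$. It follows that
$$a_s\le(tb)^{2^{t-1}}\le(\beta t)^{t2^t}=:d^*.$$

Thus every node of $S$, and every neighbor of such a node in $G$, has degree at most $d^*$. Every closed neighborhood in $G$ therefore contains at most $d^*+1$ nodes of $S$. By (1), $|S|\le(d^*+1)\gamma_f(G)$. ∎

For the lower bound we need Sylvester-type identities at every scale. Given integers $e_1,\dots,e_k$ and $M\subseteq[k]$, write $e(M)=\prod_{j\in M}e_j$.

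**Lemma A.2.** *For every integer $N\ge4$ there are $k=O(\log\log N)$, integers $e_1,\dots,e_k\ge2$, and a list $I_1,\dots,I_L$ of subsets of $[k]$, with $L\le3k+3$ and repetitions allowed, such that:*

1. *$N/2<e([k])\le N$;*
2. *each $I_i$ is empty, a singleton, or a prefix $[j]$, and the list contains $\emptyset$, $[k]$ and every singleton;*
3. *$r=\sum_{i=1}^L1/e(I_i)$ is an integer with $3\le r\le L$.*

**Proof.** Call a sequence *admissible* if each term is either $2$ or one more than the product of the preceding terms. We show by induction that every $N\ge1$ has an admissible sequence with product in $(N/2,N]$. For $N=1$, take the empty sequence.

For $N\ge2$, let $N'$ be the largest integer with $N'(N'+1)\le N$. Take a sequence for $N'$. Its product $s$ satisfies $(N'+1)/2\le s\le N'$. Appending $s+1$ gives a product that is at most $N$ and at least $(N'+1)(N'+3)/4>N/4$. If this product is at most $N/2$, also append $2$. Since $N'<\sqrt N$, the resulting length is $O(\log\log N)$.

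To build the list, start with three copies of $\emptyset$. For $j=1,\dots,k$, replace one copy of $[j-1]$ as follows, where $s=e([j-1])$.

- If $e_j=s+1$, replace it by the two entries $\{j\},[j]$. The reciprocal sum is unchanged, since $\frac1s=\frac1{s+1}+\frac1{s(s+1)}$.
- Otherwise $e_j=2$, and we replace it by the four entries $\{j\},\{j\},[j],[j]$. The reciprocal sum increases by one.

Each step supplies a copy of $[j]$ for the next step and a separate copy of $\{j\}$ that is kept. Finally, $r\le L$ because each term is at most one. ∎

**Proof of Proposition 4.5.** Take the data from Lemma A.2, with $N$ to be chosen at the end. Let $\Gamma=[e_1]\times\dots\times[e_k]$ and $m=|\Gamma|$. For $M\subseteq[k]$, an *$M$-cell* is a maximal set of points of $\Gamma$ that agree outside $M$. It has $e(M)$ points.

*The side $X$.* We use $2L$ *types*. Each type $\alpha$ has a set $I_\alpha\subseteq[k]$, a sign $\sigma_\alpha$ and a positive integer $t_\alpha$.

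- The positive types form the set $\mathcal W=[L]$. They have the sets $I_i$ from the lemma, $\sigma_i=1$ and $t_i=1$. Fix a positive type $q$ with $I_q=\emptyset$, and positive types $h_l$ with $I_{h_l}=\{l\}$ for $l\in[k]$.
- The negative types form a set $\mathcal U$ of size $L$, with $I_\alpha=\emptyset$ and $\sigma_\alpha=-1$. Split $\mathcal U$ into $r$ groups, of which $r-1$ are singletons and one has size $L-r+1$. Let $t_\alpha$ be the size of the group of $\alpha$. Fix two negative types $p_1,p_2$ in singleton groups.

Put $s_\alpha=\sigma_\alpha/t_\alpha$. These numbers sum to $-1$ on each group.

For every type $\alpha$, the side $X$ has one *typed node* for each $I_\alpha$-cell. We write $\alpha(g)$ for the node whose cell contains $g$, and put
$$W_g=\{\alpha(g):\alpha\in\mathcal W\},\qquad U_g=\{\alpha(g):\alpha\in\mathcal U\}.$$
The sets $U_g$ are pairwise disjoint. For each $M$ that occurs as the direction of a family below, $X$ also contains two sets $Z_{M,1},Z_{M,2}$ of $e(M)$ *auxiliary nodes* each. We write $Z_{\emptyset,j}=\{z_j\}$.

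*Families of blocks.* Let $B$ be a nonempty set of types, and let $M\subseteq[k]$ be disjoint from $I_\alpha$ for every $\alpha\in B$. Let $J\subseteq\{1,2\}$, and let $w\ge0$ be an integer. The *family* $(B,M,J,w)$, of *direction* $M$, has one block for each $M$-cell $c$. This block consists of $w(|B|+|J|)$ nodes with neighborhood
$$\{\alpha(g):\alpha\in B,\ g\in c\}\ \cup\ \bigcup_{j\in J}Z_{M,j}.$$

For $\alpha\in B$, an $M$-cell and an $I_\alpha$-cell share at most one point. The neighborhood therefore has size $(|B|+|J|)e(M)$, and the block has weight $w/e(M)$. A node of type $\alpha\in B$ is adjacent to exactly $e(I_\alpha)$ of these blocks, one for each point of its cell. So the family adds $w(|B|+|J|)e(I_\alpha)$ to its degree.

Fix $g_0\in\Gamma$. Define $f(\alpha(g_0))=s_\alpha/e(I_\alpha)$ for every type $\alpha$, and $f=0$ elsewhere. For $M\subseteq[k]$, let $\kappa_M$ be the uniform probability distribution on the $M$-cell of $g_0$.

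Consider the block of $(B,M,J,w)$ whose cell contains a point $u$. For $\alpha\in B$, its neighborhood $S$ contains $\alpha(g_0)$ exactly when $u$ agrees with $g_0$ outside $M\cup I_\alpha$. Hence its weight times $f(S)$ equals $w\sum_{\alpha\in B}s_\alpha\kappa_{M\cup I_\alpha}(u)$.

Averaging any $\kappa_{M'}$ over $I$-cells gives $\kappa_{M'\cup I}$. By (2), for $\tau\in B$ the family therefore contributes to $(Tf)(\tau(g))$ the number $e(I_\tau)$ times the value at $g$ of
$$w\sum_{\alpha\in B}s_\alpha\,\kappa_{M\cup I_\alpha\cup I_\tau}.\tag{3}$$
We call the function (3) the *flow to type $\tau$*. For $j\in J$, the family contributes
$$\frac w{e(M)}\sum_{\alpha\in B}s_\alpha\tag{4}$$
to $Tf$ at each node of $Z_{M,j}$. Since $\Delta_{g_0}(\tau(g))=\sigma_\tau e(I_\tau)\kappa_{I_\tau}(g)$, we want the total flow to every type $\tau$ to be the same multiple of $\sigma_\tau\kappa_{I_\tau}$.

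*The side $Y$.* First include the following families, which provide (S3).

- **(F0)** $(\mathcal W,\emptyset,\emptyset,1)$, $(\mathcal W,\emptyset,\{1,2\},1)$, $(\mathcal U,\emptyset,\{1\},1)$ and $(\mathcal U,\emptyset,\{2\},1)$.

For every ordered pair $(i,j)\in\mathcal W^2$, including $i=j$, put $M=I_j\setminus I_i$ and $M'=I_i\cup I_j$. Include new copies of the following families.

- **(F1)** $(\{i,p_1,p_2\},M,\{1\},2)$, $(\{i,p_1,p_2\},M,\{2\},2)$ and $(\{i\},M,\{1,2\},2)$.
- **(F2)** $(\{q,p_1,p_2\},M',\{1,2\},4)$ and $(\{q\},M',\{1,2\},4)$.
- **(F3)** $(\{h_l,p\},M\cap[l-1],\{1,2\},8)$, for each $l\in M$ and $p\in\{p_1,p_2\}$.

For each of the $r$ groups $K\subseteq\mathcal U$, include the following family.

- **(F4)** $(\{q\}\cup K,[k],\{1,2\},2)$.

We compute the flows from (3). Each family in (F4) has direction $[k]$ and $\sum_{\alpha\in B}s_\alpha=0$, so it contributes nothing.

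A positive type $i$ receives $2\sum_{j\in\mathcal W}\kappa_{I_i\cup I_j}$ from (F0). For the pair $(i,j)$, (F1) gives it $-4\kappa_{M'}+2\kappa_{M'}$, which cancels the corresponding term. The two flows to $q$ in (F2) cancel, and each family in (F3) has zero flow to $h_l$. So every positive type has total flow zero.

Every negative type receives $-2r\kappa_\emptyset$ from (F0). For each pair $(i,j)$, each of $p_1,p_2$ also receives
$$\underbrace{4\kappa_{M'}-8\kappa_M}_{\text{(F1)}}\ \underbrace{-\,4\kappa_{M'}}_{\text{(F2)}}\ +\ \underbrace{8\sum_{l\in M}\big(\kappa_{M\cap[l]}-\kappa_{M\cap[l-1]}\big)}_{\text{(F3)}}=-8\kappa_\emptyset,$$
because the sum telescopes. Thus the total flow to each type $\alpha$ is $\sigma_\alpha c_\alpha\kappa_{I_\alpha}$, where $c_\alpha\in\{0,\,2r,\,2r+8L^2\}$ does not depend on $g_0$.

At an auxiliary node, the contributions (4) cancel within (F1) and within (F2). They vanish for (F3) and (F4). Hence $Tf=0$ at every auxiliary node other than $z_1,z_2$.

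*Setting the degrees.* So far, a node of type $\alpha$ has degree $b_\alpha e(I_\alpha)$ for a positive integer $b_\alpha=O(L^2k)=O(k^3)$. This integer is even, because (F0) contributes $2L+2$ and all other families have even $w$. Choose an even integer $R=O(k^3)$ with $R\ge\max(b_\alpha,3c_\alpha)$ for all $\alpha$, and put
$$u_\alpha=\frac{t_\alpha(R-3c_\alpha)+b_\alpha}2,\qquad v_\alpha=t_\alpha(R+2c_\alpha)-b_\alpha.$$
These are integers with $u_\alpha>0$ and $v_\alpha\ge0$. For every type $\alpha$, add the following families.

- **(F5)** $(\{\alpha\},\emptyset,\{1\},u_\alpha)$, $(\{\alpha\},\emptyset,\{2\},u_\alpha)$ and $(\{\alpha\},\emptyset,\{1,2\},v_\alpha)$.

A node of type $\alpha$ now has degree
$$(b_\alpha+4u_\alpha+3v_\alpha)\,e(I_\alpha)=5R\,t_\alpha\,e(I_\alpha).$$
Both $U_g$ and $W_g$ therefore have $L$ nodes and reciprocal degree sum $r/(5R)$, which is (S1). We also obtain $f=5R\,D^{-1}\Delta_{g_0}$.

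The families (F5) add the flow
$$(2u_\alpha+v_\alpha)s_\alpha\kappa_{I_\alpha}=\sigma_\alpha(2R-c_\alpha)\kappa_{I_\alpha}$$
to type $\alpha$. Hence $Tf=2R\,\Delta_{g_0}$ outside $\{z_1,z_2\}$. The construction is symmetric under exchanging $Z_{M,1}$ with $Z_{M,2}$ for all $M$ at once, so Lemma A.1 gives (S2). By Proposition 4.1, the switched graph $H$ has the same RWSE labels as the graph $G$ just built, and $\gamma_f(H)\ge m$.

*Connectivity.* The families (F5) are not switched, and they join every typed node to $z_1$ by a path of length two. Every node of $Y$ has a typed neighbor, and every auxiliary node has a neighbor in $Y$. So both graphs are connected.

*Domination in $G$.* Each direction used above is empty, an interval, a prefix with one element removed, or one of the $L^2$ sets $I_i\cup I_j$. There are thus $O(k^2)$ directions. Select the following nodes.

- One node of each set $Z_{M,j}$, together with one of its neighbors. These dominate all auxiliary nodes and all families with $J\ne\emptyset$.
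- The unique node of one positive type with $I_i=[k]$. It dominates $(\mathcal W,\emptyset,\emptyset,1)$, the only family with $J=\emptyset$.
- For each positive type $i$, one node of the family $(\{i\},[k]\setminus I_i,\{1,2\},2)$ from (F1). Its cell meets every $I_i$-cell, so it dominates all nodes of type $i$.
- One node of each family in (F4). These dominate all nodes of negative type.

Hence $\gamma(G)=O(k^2)$.

*Size.* The typed nodes have total degree $5Rm\sum_\alpha t_\alpha=O(k^5m)$. Each node of $Y$ has at most twice as many auxiliary neighbors as typed neighbors. So each graph has $O(k^5m)$ edges.

Given a large $n$, choose $N=\lfloor c_0n/(\log\log n)^5\rfloor$, where the constant $c_0>0$ is small enough that the number of edges is less than $n$. By connectivity there are at most $n$ nodes. Attach leaves to $z_1$ until there are exactly $n$. By Lemma A.1 the switch still applies, and the selected node $z_1$ dominates the new leaves. The resulting graphs have at most $2n$ edges. Since $k=O(\log\log n)$ and $m>N/2$, the stated bounds follow. ∎

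**Proof of Theorem 4.6.** The lower bound follows from Proposition 4.5. Since $\gamma_f(G)\ge1$, Proposition 4.4 gives
$$\operatorname{gap}(n,\beta n)\le3n/t+1+(\beta t)^{t2^t}.$$
If $\beta\le2^{\sqrt{\log n}}$, take $t=\lfloor\frac13\log\log n\rfloor$. The logarithm of the last term is then $O((\log n)^{5/6}\log\log n)$, so that term is $n^{o(1)}$. If $\beta=n^{o(1)}$, the last term is $n^{o(1)}$ for every fixed $t$. Since $t$ is arbitrary, the gap is $o(n)$. ∎

### A.4 Proposition 4.7

**Proof of Proposition 4.7.** The two entries of the label of $v$ are $1/d(v)$ and $\chi(v)/d(v)$, where
$$\chi(v)=\sum_{u\in\mathcal N(v)}\frac{\eta(u)^2}{d(u)}.$$
Call $v$ *costly* if $d(v)\le n^{1/6}$ and $\chi(v)<n^{1/3}$. This depends only on the label, so $G$ and $H$ have the same number $s$ of costly nodes.

In $G$, a node $u$ with a costly neighbor satisfies $\eta(u)^2<n^{1/3}d(u)$, so $\eta(u)<n^{2/3}$. Each costly neighbor contributes at least $n^{-1/6}$ to $\eta(u)$. Every closed neighborhood therefore contains at most $n^{5/6}+1$ costly nodes, and (1) gives $s\le2n^{5/6}\gamma_f(G)$.

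In $H$, give weight one to the costly nodes and to the nodes with $\eta\ge n^{1/6}$. Give weight $n^{-1/6}$ to all other nodes. Costly nodes and nodes of degree greater than $n^{1/6}$ are then fractionally dominated. Any other node $v$ has $d(v)\le n^{1/6}$ and $\chi(v)\ge n^{1/3}$. It therefore has a neighbor $u$ with
$$\eta(u)\ge\eta(u)^2/d(u)\ge n^{1/6},$$
and this neighbor has weight one. Since $\sum_u\eta(u)=n$, at most $n^{5/6}$ nodes have $\eta\ge n^{1/6}$. Therefore
$$\gamma_f(H)\le s+2n^{5/6}\le4n^{5/6}\gamma_f(G).\qquad∎$$
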